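# ON THE INTEGRABLE MAJORANT IN THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## Introduction.

For a control system $\dot x=f(x,t)$, $f\in F$, which is only measurable in time, the maximum principle is usually proved under the assumption that each field has an integrable majorant:
$$|f(\sigma,t)|+|f_\sigma(\sigma,t)|\leqslant m(t)\quad\text{for all }\sigma . \tag{1}$$
This is the setting of Gamkrelidze [4] and of Hoàng Tụy [8]. The smoothness in $\sigma$ has since been greatly reduced, notably by Clarke [2], Łojasiewicz and Sussmann [11], [12]. But the versions with an adjoint differential equation that are known to us keep a bound in which the supremum over nearby states is taken *before* the integration in time. So does the recent work [10] on Carathéodory equations.

At one place in [8], namely in condition (17) of that paper, the order is reversed: a perturbation of the field is integrated at each *fixed* state, and the supremum is taken afterwards. Our aim is to find out how far the theory can be carried with bounds of this weaker kind.

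The main result concerns families which are convex-under-switching and whose fields satisfy, for a concave modulus $\omega$ and some $1\leqslant p<\infty$,
$$\Big(\int_0^1|f_\sigma(\sigma,t)-f_\sigma(\sigma',t)|^p\,dt\Big)^{1/p}\leqslant C_f\,\omega(|\sigma-\sigma'|), \tag{2}$$
with $f(0,\cdot),f_\sigma(0,\cdot)\in L^p$. In every dimension $n\geqslant3$ ($n\geqslant 2$ if $p>1$), the maximum principle holds for all such families **if and only if**
$$\int_0^1\frac{\omega(r)}{r^{1+1/p}}\,dr<\infty . \tag{3}$$
For $\omega(r)=r^\gamma$ this means $\gamma>1/p$, whatever the dimension. By comparison, recovering (1) locally from an embedding theorem requires $\gamma>n/p$, and the general well-posedness theory of nonlinear Young equations [3] requires $\gamma>1/(p-1)$. When (3) fails, the optimal control in our examples *minimizes* the Hamiltonian, although the fields are bounded and $C^\infty$ in the state.

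In section 1 we prove a maximum principle in which (1) is replaced by uniform integrability along curves of bounded length. In section 2 we obtain the criterion (3) and examine the borderline case $p=1$. Section 3 returns to the perturbations used in [8]. We show that, with condition (17) as it is written, Lemma 2.2 of [8] is false, and so is Theorem 3 of [8] for general quasiconvex families. The convex-under-switching case is unaffected. We then prove corrected statements, including an optimal modulus of continuity for the solution.

## 1. A maximum principle without majorant.

Let $I=[0,1]$, and let $\|\cdot\|_p$ be the norm of $L^p(I)$. Denote by $W$ the space of absolutely continuous curves $x:I\to R^n$, with $\|x\|_W=|x(0)|+\|\dot x\|_1$. All functions $h(\sigma,t)$ on $R^n\times I$ are assumed continuous in $\sigma$ and measurable in $t$; no bound is implied. Those with values in $R^n$ are called *fields*. We write $h[x]$ for the function $t\mapsto h(x(t),t)$, and in particular $h[\sigma]=h(\sigma,\cdot)$.

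Let $F$ be a family of fields, $N$ a closed convex cone in $R^k$, and $P=(P_0,\dots,P_k):R^n\times R^n\to R^{k+1}$ a continuous mapping. The problem is to minimize $P_0(x(0),x(1))$ over the pairs $(x,f)\in W\times F$ such that
$$\dot x=f[x]\ \text{ a.e.},\qquad (P_1,\dots,P_k)(x(0),x(1))\in N .$$
Throughout, $(\bar x,\bar f)$ is optimal among the admissible pairs with $x$ uniformly close to $\bar x$. We assume that $\bar f$ is $C^1$ in $\sigma$, and that $P$ is differentiable at $(\bar x(0),\bar x(1))$, with partial derivatives $\bar P_{\sigma_0},\bar P_{\sigma_1}$. Put $A=\bar f_\sigma[\bar x]$.

We say that *the maximum principle holds* if there exist an absolutely continuous $\psi$ and a nonzero $\Lambda=(\lambda_0,\dots,\lambda_k)$ such that
$$\lambda_0\leqslant0,\qquad(\lambda_1,\dots,\lambda_k)\in N^*,\qquad\sum_{i=1}^k\lambda_iP_i(\bar x(0),\bar x(1))=0, \tag{4}$$
$$\dot\psi=-\psi A,\qquad\psi(0)=-\Lambda\bar P_{\sigma_0},\qquad\psi(1)=\Lambda\bar P_{\sigma_1}, \tag{5}$$
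$$\int_0^1\psi f[\bar x]\,dt\leqslant\int_0^1\psi\bar f[\bar x]\,dt\qquad\text{for all }f\in F. \tag{6}$$
Here $N^*$ is the cone of linear forms which are nonnegative on $N$. This is the conclusion of Theorem 3 of [8].

As in [7], $F$ is *convex-under-switching* if $\chi_{[0,\theta]}f^1+\chi_{(\theta,1]}f^2\in F$ for all $f^1,f^2\in F$ and $0<\theta<1$. We call a function $h$ *tame* if, for every $R$, the family $\{h[x]:\|x\|_W\leqslant R\}$ is uniformly integrable. A function with an integrable majorant is clearly tame.

THEOREM 1. *If $F$ is convex-under-switching, every $f\in F$ is tame, and $\bar f_\sigma$ is tame, then the maximum principle holds.*

Since optimality is local, data given on an open set, as in [8], are covered after multiplication by a cut-off function. Requiring differentiability of $\bar f$ alone is the idea of Łojasiewicz (see [11]). The use of a fixed point theorem for constraints differentiable at a single point goes back to Halkin [6]. We need three lemmas.

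**Lemma 1.1.** If $h$ is tame, the mapping $x\mapsto h[x]$ from $W$ to $L^1$ is continuous and takes bounded sets to relatively compact sets.

*Proof.* By Helly's theorem, a bounded sequence in $W$ has a subsequence $x_i$ which converges at every point. Then $h[x_i]$ converges at every point, and hence in $L^1$ by Vitali's theorem. The same argument applied to a convergent sequence gives continuity. ∎

The next statement is a form of the approximation lemma of [4] (compare [8, Lemma 2.3]).

**Lemma 1.2.** Let $K\subset L^1$ be relatively compact and $\eta>0$. There is an integer $\nu$ with the following property. If a measurable set $E$ meets each of the $\nu$ equal subintervals of $I$ in a set of the same measure $a/\nu$, then
$$\Big|\int_0^t(\chi_E-a)\,w\,ds\Big|\leqslant\eta\qquad(w\in K,\ t\in I).$$

*Proof.* Since $|\chi_E-a|\leqslant1$, approximation in $L^1$ reduces the claim to finitely many continuous $w$. For such $w$ the left side is at most $\sup_{|s-s'|\leqslant1/\nu}|w(s)-w(s')|+\|w\|_\infty/\nu$. ∎

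Normalize the optimal cost to be $0$, and put
$$G(x)=P(x(0),x(1)),\qquad G'y=\bar P_{\sigma_0}y(0)+\bar P_{\sigma_1}y(1),\qquad M=(-\infty,0]\times N .$$
Thus $G(\bar x)\in M$. When $A\in L^1$, let $S(\xi,w)$ be the solution of $\dot y=Ay+w$, $y(0)=\xi$. Gronwall's lemma gives a constant $C_0$ such that
$$\|S(\xi,w)\|_W\leqslant C_0(|\xi|+\|w\|_1),\qquad\|S(0,w)\|_\infty\leqslant C_0\max_t\Big|\int_0^tw\,ds\Big|. \tag{7}$$

**Lemma 1.3.** Suppose that $A$ and all $f[\bar x]$, $f\in F$, are integrable, and that the maximum principle fails. Then there exist a simplex $\Sigma\subset R^{k+1}$ with $0$ in its interior, fields $g_1,\dots,g_q\in F-\bar f$, and affine mappings $\xi:\Sigma\to R^n$, $v:\Sigma\to M$, $\mu_j:\Sigma\to[0,1]$ with $\sum\mu_j=1$, such that for all $z\in\Sigma$
$$z=G(\bar x)+G'y_z-v(z),\qquad\text{where }\ y_z=S\Big(\xi(z),\sum_j\mu_j(z)g_j[\bar x]\Big). \tag{8}$$

*Proof.* Consider the convex set of the vectors $G(\bar x)+G'S(\xi,w)-v$, where $\xi\in R^n$, $v\in M$, and $w$ is a convex combination of functions $(f-\bar f)[\bar x]$, $f\in F$.

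Suppose that $0$ is not interior to this set. Then some $\Lambda\neq0$ is nonpositive on it. Scaling $v$ shows that $\Lambda\geqslant0$ on $M$. Taking $\xi,w,v$ equal to zero then gives $\Lambda G(\bar x)=0$, so (4) holds. Define $\psi$ by the first and third relations of (5). Then
$$0\geqslant\Lambda G'S(\xi,w)=(\Lambda\bar P_{\sigma_0}+\psi(0))\,\xi+\int_0^1\psi w\,dt$$
for all the above $\xi$ and $w$. This yields the rest of (5), and (6), contrary to the hypothesis.

Hence the set contains a simplex with $0$ in its interior. Represent its vertices in the above form and interpolate affinely. ∎

In the situation of Lemma 1.3, fix $\tau>0$ such that $\Sigma$ contains the ball $|z|\leqslant2\tau$, and let $e_0=(1,0,\dots,0)$. For $0<\varepsilon<1$ put
$$d(y,z)=\varepsilon^{-1}\big(G(\bar x+y)-G(\bar x)\big)-G'y_z .$$
The differentiability of $P$ and relation (8) give the following two facts.

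(A) If $\|y-\varepsilon y_z\|_\infty=o(\varepsilon)$ uniformly as $\varepsilon\to0$, then $d(y,z)\to0$ uniformly. In particular $-\tau e_0-d(y,z)\in\Sigma$ for small $\varepsilon$.

(B) If $z=-\tau e_0-d(y,z)$, then
$$G(\bar x+y)=(1-\varepsilon)G(\bar x)+\varepsilon v(z)-\varepsilon\tau e_0\in M-\varepsilon\tau e_0 .$$
Thus $\bar x+y$ satisfies the boundary conditions and has a smaller cost than $\bar x$.

**Proof of Theorem 1.** Suppose that the principle fails, and apply Lemma 1.3. Put
$$\Delta(y)=\bar f[\bar x+y]-\bar f[\bar x]-Ay=\int_0^1\big(\bar f_\sigma[\bar x+sy]-A\big)\,y\,ds .$$
By Lemma 1.1 applied to $\bar f_\sigma$,
$$\|\Delta(y)\|_1=o(\|y\|_W). \tag{9}$$
Let
$$b=\max_\Sigma|\xi|+\max_j\sup_{\|y\|_W\leqslant1}\|g_j[\bar x+y]\|_1,\qquad Y=\{y\in W:\|y\|_W\leqslant C_0(b+1)\varepsilon\},$$
where $\varepsilon$ is so small that $Y$ lies in the unit ball.

By Lemma 1.1 we may apply Lemma 1.2, with $\eta=\varepsilon^2/q$, to all the functions $g_j[\bar x+y]$ and $|g_j[\bar x+y]|$, $y\in Y$. In each of the resulting $\nu$ intervals, mark off from the left consecutive intervals of lengths $\varepsilon\mu_1(z)/\nu,\dots,\varepsilon\mu_q(z)/\nu$. Let $\chi_{j,z}$ be the characteristic function of the union of the $j$-th ones. By repeated switching, the field
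$$f^z=\bar f+\sum_j\chi_{j,z}\,g_j$$
agrees with an element of $F$ for all but finitely many $t$. For $(y,z)\in Y\times\Sigma$ define
$$w(y,z)=\sum_j\chi_{j,z}\,g_j[\bar x+y]+\Delta(y),\qquad U(y,z)=S\big(\varepsilon\xi(z),w(y,z)\big).$$
The choice of $\nu$, relation (9) and Lemma 1.1 give, uniformly in $y$ and $z$,
$$\varepsilon|\xi(z)|+\|w(y,z)\|_1\leqslant b\varepsilon+o(\varepsilon),$$
$$\max_t\Big|\int_0^t\Big(w(y,z)-\varepsilon\sum_j\mu_j(z)g_j[\bar x]\Big)ds\Big|=o(\varepsilon).$$
By (7), $U(y,z)\in Y$ for small $\varepsilon$, and $\|U(y,z)-\varepsilon y_z\|_\infty=o(\varepsilon)$. Therefore, by (A),
$$(y,z)\mapsto\big(U(y,z),\,-\tau e_0-d(U(y,z),z)\big)$$
maps $Y\times\Sigma$ into itself.

This mapping is continuous and has relatively compact range in $W\times R^{k+1}$. Indeed, Lemma 1.1 applies to $g_j$, to $\bar f$ and to $A(t)\sigma$, and the mapping $(z,w)\mapsto\chi_{j,z}w$ is continuous on $\Sigma\times L^1$.

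Schauder's theorem provides a fixed point $(y,z)$. The equation $y=U(y,z)$ says that $\bar x+y$ is a trajectory of $f^z$. Since $\|y\|_W=O(\varepsilon)$, fact (B) contradicts optimality. Q.E.D.

## 2. Fields estimated at each fixed state.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and only there. It satisfies $\omega(r)\geqslant\omega(1)\min(1,r)$, so (3) never holds for $p=1$. Let $\mathcal B_{p,\omega}$ be the class of fields which are $C^1$ in $\sigma$, have $f[0],f_\sigma[0]\in L^p$, and satisfy (2).

By a *counterexample* we mean in this section a problem with the following properties:

1) $F$ is convex-under-switching, and its fields are bounded and $C^\infty$ in $\sigma$;

2) the initial point is fixed, the terminal point is free, the cost is linear, and each $f\in F$ has exactly one trajectory from the initial point;

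3) $(\bar x,\bar f)$ is globally optimal and $\bar f_\sigma[\bar x]=0$, but the maximum principle fails.

THEOREM 2. *Let $1\leqslant p<\infty$ and let $\omega$ be a modulus.*

(a) *If* (3) *holds, then in every dimension the maximum principle holds for every convex-under-switching family $F\subset\mathcal B_{p,\omega}$.*

(b) *If* (3) *fails and $n\geqslant2$ ($n\geqslant3$ when $p=1$), there is a counterexample with $F\subset\mathcal B_{p,\omega}$. For $p>1$ the field $\bar f$ can be taken continuous in $(\sigma,t)$, and $C^\infty$ outside a single point.*

For $p=1$ the boundary lies between bounded and continuous second derivatives.

THEOREM 3. (a) *Let $F$ be convex-under-switching. Suppose that every $f\in F$ is $C^2$ in $\sigma$, that $f[0],f_\sigma[0]\in L^1$, and that $\sigma\mapsto f_{\sigma\sigma}[\sigma]$ is a continuous mapping into $L^1$. Then the maximum principle holds.*

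(b) *For $n\geqslant3$ there is a counterexample in which*
$$\sup_{f\in F}\ \sup_\sigma\int_0^1\big(|f|+|f_\sigma|+|f_{\sigma\sigma}|\big)(\sigma,t)\,dt<\infty. \tag{10}$$

We prove the two theorems together, in three steps.

**I. The positive statements.** The dimension plays no role because a rectifiable curve is one-dimensional. The first lemma is Kolmogorov's chaining argument, carried out along the curve. The integral (3) is familiar in this connection from sample continuity and embedding theorems in one variable [5], [14]. For power moduli, related estimates underlie the nonlinear Young integral [1, Theorem 3.1].

**Lemma 2.1.** Suppose that $\|h[\sigma]-h[\sigma']\|_p\leqslant\omega(|\sigma-\sigma'|)$ for all $\sigma,\sigma'$. If $x\in W$ has length $L$, then
$$\|h[x]-h[x(0)]\|_p\leqslant4L^{1/p}\int_0^L\omega(r)\,r^{-1-1/p}\,dr .$$

*Proof.* We may assume $L>0$. Take nested partitions of $I$ into $2^i$ intervals, on each of which $x$ has length $r_i=2^{-i}L$. Let $x_i$ be the step curve which takes on each interval the value of $x$ at its left end. Then $x_0\equiv x(0)$, and $x_i\to x$ uniformly.

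On each interval of the $i$-th partition, $x_i$ and $x_{i-1}$ are constants at distance at most $r_i$. Hence
$$\|h[x_i]-h[x_{i-1}]\|_p\leqslant2^{i/p}\omega(r_i)\leqslant4L^{1/p}\int_{r_i}^{2r_i}\omega(r)\,r^{-1-1/p}\,dr .$$
Sum over $i\geqslant1$ and apply Fatou's lemma. ∎

**Lemma 2.2.** Let $h$ be $C^1$ in $\sigma$. Let $x\in W$ have length $L$ on an interval $J$ with left end $t_0$, and let $E\subset J$ be measurable. If $\int_E|h_\sigma[\sigma]|\,dt\leqslant a$ for all $\sigma$ in a convex set containing $x(\bar J)$, then
$$\int_E|h[x]-h[x(t_0)]|\,dt\leqslant aL .$$

*Proof.* In that convex set we have $\int_E|h[\sigma]-h[\sigma']|\,dt\leqslant a|\sigma-\sigma'|$. If $\tilde x$ is the step curve associated with a partition $t_0<t_1<\cdots$ of $J$, then on $J$
$$|h[\tilde x]-h[x(t_0)]|\leqslant\sum_i|h[x(t_i)]-h[x(t_{i-1})]| .$$
The integral of the right side over $E$ is at most $aL$. Let the mesh tend to zero and apply Fatou's lemma. ∎

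Under the hypotheses of Theorem 2(a) we have $p>1$. By Lemma 2.1, $f_\sigma[x]$ is bounded in $L^p$ when $x$ is bounded in $W$. So $f_\sigma$ is tame.

Under the hypotheses of Theorem 3(a), the set $\{f_{\sigma\sigma}[\sigma]:|\sigma|\leqslant R\}$ is compact in $L^1$. Hence the quantity $a(E)=\sup_{|\sigma|\leqslant R}\int_E|f_{\sigma\sigma}[\sigma]|\,dt$ is finite and tends to $0$ with $\operatorname{mes}E$. For $\|x\|_W\leqslant R$, Lemma 2.2 and the first inequality of its proof give
$$\int_E|f_\sigma[x]|\,dt\leqslant\int_E|f_\sigma[0]|\,dt+R\,a(E).$$
Again $f_\sigma$ is tame.

In both cases the formula $f[x]=f[0]+\int_0^1f_\sigma[sx]\,x\,ds$ shows that $f$ is tame too, and Theorem 1 applies.

**II. The counterexample for $p>1$.** We shall construct a field whose flow turns a neighbourhood of the trajectory through the angle $\pi$, although its linearization along the trajectory is zero.

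From now on $\varphi$ denotes a fixed smooth radial function with values in $[0,1]$, equal to $1$ for $|y|\leqslant1$ and to $0$ for $|y|\geqslant2$. We identify $R^2$ with $\mathbb C$.

**Lemma 2.3.** Let $1<p<\infty$ and suppose that (3) fails. For any $\eta>0$ and $0<b\leqslant1$ there is a smooth radial function $\Theta:\mathbb C\to[0,1]$, equal to $1$ near $0$ and to $0$ for $|y|\geqslant b$, such that $V(y)=iy\,\Theta(y)$ satisfies
$$\Big(\int_{-\infty}^{\infty}|DV(\sigma-t)-DV(\sigma'-t)|^p\,dt\Big)^{1/p}\leqslant\eta\,\omega(|\sigma-\sigma'|)\qquad(\sigma,\sigma'\in\mathbb C). \tag{11}$$

*Proof.* Write $s=|\sigma-\sigma'|$, and first take $\Theta(y)=\varphi(y/r)$. Then $|DV|\leqslant C$ and $|D^2V|\leqslant C/r$, and the integrand in (11) vanishes outside a set of measure at most $8r$. So the left side of (11) is at most
$$C\,r^{1/p-1}\min(r,s). \tag{12}$$

We shall average these functions over $r$. Let $\rho=-\omega''$, a positive, locally finite measure on $(0,\infty)$, and put
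$$\omega_1(s)=\int_{(0,1]}\min(r,s)\,d\rho(r).$$
For $s\leqslant1$ we have $\omega(s)=\omega'(1+)\,s+\omega_1(s)$. Hence $\omega_1\leqslant\omega$ everywhere and, since $p>1$, condition (3) fails for $\omega_1$ as well. On the other hand
$$\int_0^\infty\min(r,s)\,s^{-1-1/p}\,ds=c_p\,r^{1-1/p},\qquad c_p<\infty .$$
By Tonelli's theorem, $\int_{(0,1]}r^{1-1/p}\,d\rho=\infty$. Thus
$$Z=\int_{[a,b/2]}r^{1-1/p}\,d\rho(r)\to\infty\qquad\text{as }a\to0+ .$$
Set
$$\Theta(y)=Z^{-1}\int_{[a,b/2]}\varphi(y/r)\,r^{1-1/p}\,d\rho(r).$$
By (12) and Minkowski's inequality, the left side of (11) is at most $C\omega_1(s)/Z$. It remains to take $a$ small. ∎

For $j\geqslant1$ choose smooth functions $\chi_j\geqslant0$ of integral $1$, supported in $(1-2^{-j},1-2^{-j-1})$. Let $\Theta_0=\varphi$. By (12), this function satisfies (11) with some finite $\eta_0$. For $j\geqslant1$ let $\Theta_j$ be given by Lemma 2.3, with $b_j$ decreasing and
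$$\eta_j,\ b_j\leqslant2^{-j}\big(\|\chi_j\|_\infty+\|\chi_{j+1}\|_\infty\big)^{-1}.$$
Put $V_j(y)=iy\,\Theta_j(y)$ and
$$\bar f(\sigma,t)=1+\pi\sum_{j\geqslant1}\chi_j(t)\,(V_{j-1}-V_j)(\sigma-t).$$

For each $t$ at most one term of the sum is present, and it vanishes for $\sigma$ near $t$. The sum is locally finite outside the point $(\sigma,t)=(1,1)$. For $j\geqslant2$ its $j$-th term is bounded by $b_{j-1}\|\chi_j\|_\infty$, which tends to $0$. So $\bar f$ is bounded, continuous, and smooth outside that point.

By (11), condition (2) holds with the constant $\pi\sum\|\chi_j\|_\infty(\eta_{j-1}+\eta_j)<\infty$. Since $\bar f_\sigma[\sigma]=0$ for $|\sigma|>3$, we also have $\bar f_\sigma[0]\in L^p$. Thus $\bar f\in\mathcal B_{p,\omega}$.

Let $\beta$ be a smooth function of integral $1$, positive on $(0,\frac12)$ and zero elsewhere. Let $F$ consist of the fields
$$f^u=\bar f+\beta(t)u(t),\qquad u:I\to\{0,1\}\ \text{measurable}.$$
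We minimize $-\operatorname{Re}x(1)$ subject to $x(0)=0$.

For a trajectory of $f^u$ put $y(t)=x(t)-t$. Then $y(\frac12)=a$, where $a=\int\beta u\,dt\in[0,1]$. On $[\frac12,1]$ we have
$$\dot y=i\pi y\sum_j\chi_j(t)\,(\Theta_{j-1}-\Theta_j)(y),$$
so $|y|\equiv a$ there. If $a=0$, then $y\equiv0$. If $a>0$, only finitely many terms act, and $y$ turns through the angle
$$\pi\sum_j\big(\Theta_{j-1}(a)-\Theta_j(a)\big)=\pi\Theta_0(a)=\pi .$$
In both cases the trajectory exists and is unique, and
$$x(1)=1-\int_0^1\beta u\,dt .$$
Therefore $u=0$, $\bar x(t)=t$ is globally optimal.

Here $A=0$, so (5) gives $\psi\equiv(-\lambda_0,0)=-(\lambda_1,\lambda_2)$. Since $\Lambda\neq0$, we must have $\lambda_0<0$. But then
$$\psi\,(f^u-\bar f)[\bar x]=|\lambda_0|\,\beta u\geqslant0 .$$
The optimal control thus minimizes the Hamiltonian, strictly at each instant at which the control acts, and (6) fails. For $n>2$ we add coordinates with zero velocity.

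**III. The counterexample for $p=1$.** The averaging in Lemma 2.3 is not available for $\omega(r)=r$. Instead we let the different scales act on disjoint but finely interlaced sets of times.

Write $\sigma=(s,\zeta)\in R\times\mathbb C$. For $j\geqslant0$ put
$$K_j(y,\zeta)=i\zeta\,\varphi(4^jy)\big(\varphi(4^j\zeta)-\varphi(4^{j+1}\zeta)\big).$$
This function is supported in the set where $|y|\leqslant2\cdot4^{-j}$ and $\frac14\leqslant4^j|\zeta|\leqslant2$. Moreover $|D^lK_j|\leqslant C\,4^{j(l-1)}$ for $l=0,1,2$.

Let $D_j$ be the set of $t$ for which the fractional part of $2\cdot4^jt$ is less than $3^{-j}$. The set $D_j\setminus\bigcup_{l>j}D_l$ has period $4^{-j}/2$, and its density is at least $3^{-j}-\sum_{l>j}3^{-l}=3^{-j}/2$. Let $E_j$ be its intersection with $[\frac12,1)$, and put $\chi_j=\chi_{E_j}/\operatorname{mes}E_j$. The sets $E_j$ are disjoint, and
$$\int_0^1\chi_j\,dt=1,\qquad\chi_j\leqslant4\cdot3^j,\qquad\int_{|t-s|\leqslant2\cdot4^{-j}}\chi_j\,dt\leqslant8\cdot4^{-j}. \tag{13}$$
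The last inequality holds because the interval of integration is eight periods long, while $[\frac12,1)$ consists of $4^j$ periods.

With $\beta$ and $u$ as before, define
$$f^u(\sigma,t)=\Big(1,\ \beta(t)u(t)+\pi\sum_{j\geqslant0}\chi_j(t)\,K_j(s-t,\zeta)\Big),\qquad\bar f=f^0 .$$
For each $t$ at most one term of the sum is present, and it vanishes near $\zeta=0$. So the fields are smooth in $\sigma$, and by (13) they are bounded.

At a fixed $\sigma$, at most two indices $j$ contribute, and each does so only for $|t-s|\leqslant2\cdot4^{-j}$. Thus (13) gives (10). It follows that $\|f_\sigma[\sigma]-f_\sigma[\sigma']\|_1\leqslant C\min(1,|\sigma-\sigma'|)$, so that $f^u\in\mathcal B_{1,\omega}$ for every modulus $\omega$.

We minimize $-\operatorname{Re}\zeta(1)$ subject to $x(0)=0$. Every trajectory has $s(t)=t$, and $|\zeta|$ is constant on $[\frac12,1]$. The angles again add up to $\pi$, so $\zeta(1)=-\int\beta u\,dt$. Hence $u=0$ is globally optimal, $A=0$, and (6) fails exactly as in step II. For $n>3$ we add coordinates with zero velocity.

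This completes the proof of Theorems 2 and 3.

**Remark 2.1.** Theorem 2(a) cannot be reduced to (1) by localization. Let $\omega(r)=r^\gamma$ with $0<\gamma\leqslant1$ and $\gamma<n/p$. Then some $f\in\mathcal B_{p,\omega}$ satisfies
$$\int_J\sup_{\sigma\in B}|f_\sigma(\sigma,t)|\,dt=\infty\qquad\text{for every ball }B\text{ and every interval }J .$$

To see this, list the pairs $(B_j,J_j)$ with rational data, each infinitely often. Choose disjoint, nowhere dense compact sets $E_j\subset J_j$ of positive measure. Place in $B_j$ at least $c_jr^{-n}$ disjoint balls of radius $2r$, with centres $\sigma_l$, and divide $E_j$ into as many parts of equal measure. On the $l$-th part put
$$f=r\,(\operatorname{mes}E_j)^{-1}\varphi\big((\sigma-\sigma_l)/r\big)\,e,$$
where $e$ is a unit vector. Put $f=0$ for $t\notin\bigcup E_j$.

Then $\int_{E_j}\sup_{B_j}|f_\sigma|\,dt\geqslant1$. The contribution of $E_j$ to $C_f$, $\|f[0]\|_p$ and $\|f_\sigma[0]\|_p$ is at most $C_jr^{n/p-\gamma}$, which is less than $2^{-j}$ for small $r=r_j$. If $1+\gamma<n/p$, the factor $r$ may be dropped, and then $f$ itself has no local integrable majorant.

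**Remark 2.2.** In step III, Lemma 2.2 shows that $\bar f_\sigma[x]$ is bounded in $L^1$ when $x$ is bounded in $W$. So uniform integrability cannot be weakened to boundedness in Theorem 1. The examples do not contradict the principle for systems of flows [13], in which the differential of the flow replaces the adjoint equation. They show that the two descriptions of the costate can give opposite signs.

## 3. Dependence on parameters and quasiconvex families.

Let $\mathcal B$ be the class of fields which are $C^1$ in $\sigma$ and satisfy (1). We give it the norm used in [8],
$$\|g\|=\sup_{\sigma,t',t''}\Big|\int_{t'}^{t''}g(\sigma,t)\,dt\Big| .$$
Let $\kappa$ be a positive, concave, nondecreasing function on $(0,1]$. Denote by $Q_\kappa$ the set of $g\in\mathcal B$ such that
$$\int_J\big(|g(\sigma,t)|+|g_\sigma(\sigma,t)|\big)\,dt\leqslant\kappa(\operatorname{mes}J)\quad\text{for all }\sigma\text{ and all intervals }J\subset I,$$
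and put
$$\kappa^*(\delta)=\inf_{0<r\leqslant1}\big(\kappa(r)+\delta/r\big).$$
Note that $\kappa^*(0+)=\kappa(0+)$.

Condition (17) of [8] says that $f-\bar f\in Q_\kappa$ with $\kappa$ equal to a constant $\alpha$. Lemma 2.2 of [8] asserts that, for small $\alpha$, the trajectory depends continuously on such $f$. The next theorem shows that continuity holds for all $\bar f$ precisely when $\kappa(0+)=0$. Optimality plays no role in it.

THEOREM 4. (a) *Suppose that $\kappa(0+)=0$. Let $\bar f\in\mathcal B$ have a majorant of integral at most $b$, let $f-\bar f\in Q_\kappa$, and let $x,\bar x$ be trajectories of $f,\bar f$. Then*
$$\|x-\bar x\|_\infty\leqslant C(\kappa,b)\,\big(|x(0)-\bar x(0)|+\kappa^*(\|f-\bar f\|)\big).$$

(b) *Let $n=1$, $\bar f\equiv1$, $\bar x(t)=t$. There is an absolute constant $c>0$ with the following property. For every $\kappa$ and every $0<\delta\leqslant\kappa(1)$ there is a smooth field $f$ with $f-\bar f\in Q_\kappa$ and $\|f-\bar f\|\leqslant\delta$, whose trajectory from $0$ satisfies $x(1)-\bar x(1)\geqslant c\,\kappa^*(\delta)$.*

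*Proof.* (a) We freeze the state on the intervals of a partition, as is customary in this subject since Kurzweil [9], and we choose the partition by arc length.

Let $g=f-\bar f$, and let $L$ be the length of $x$. Divide $I$ into $\nu$ intervals $J_i$, on each of which $x$ has length $L/\nu$. Let $\tilde x$ be the corresponding step curve. By Lemma 2.2 and concavity,
$$\|g[x]-g[\tilde x]\|_1\leqslant\frac L\nu\sum_i\kappa(\operatorname{mes}J_i)\leqslant L\,\kappa(1/\nu). \tag{14}$$
Hence
$$L\leqslant b+\|g[x]\|_1\leqslant b+\nu\kappa(1)+L\,\kappa(1/\nu).$$
Choosing $\nu$ with $\kappa(1/\nu)\leqslant\frac12$, we obtain a bound for $L$ in terms of $\kappa$ and $b$.

Now let $0<r\leqslant1$ and use (14) again, with $\nu=\lceil1/r\rceil$. For all $t$ we get
$$\Big|\int_0^tg[x]\,ds\Big|\leqslant\nu\|g\|+L\,\kappa(1/\nu)\leqslant2\|g\|/r+L\,\kappa(r).$$
Take the infimum over $r$, and apply Gronwall's lemma to $\dot x-\dot{\bar x}=\bar f[x]-\bar f[\bar x]+g[x]$.

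(b) Choose $r\in(0,1]$ with $r\kappa(r)=\delta$, and put
$$f(\sigma,t)=1+a\,\varphi\Big(\frac{\sigma-(1+a)t}{r}\Big),\qquad a=2c\,\kappa(r).$$
The trajectory from $0$ is $x(t)=(1+a)t$, so
$$x(1)-\bar x(1)=a=c\,\big(\kappa(r)+\delta/r\big)\geqslant c\,\kappa^*(\delta).$$
At a fixed $\sigma$, the function $g=f-\bar f$ vanishes outside a time interval of length at most $4r$. Moreover $|g|\leqslant a$ and $|g_\sigma|\leqslant Ca/r$. Thus $\|g\|\leqslant4ar=8c\delta$, and
$$\int_J(|g|+|g_\sigma|)\,dt\leqslant C'c\,\kappa(r)\min\big(1,\operatorname{mes}J/r\big)\leqslant C'c\,\kappa(\operatorname{mes}J),$$
where $C'$ is an absolute constant. It suffices to take $c\leqslant\min(1/8,1/C')$. Q.E.D.

For $\kappa(r)=\alpha r^{1-1/p}$, $p>1$, the optimal Hölder exponent is therefore $(p-1)/(2p-1)$. For $\kappa\equiv\alpha$, however small $\alpha$ may be, the solution is discontinuous at $\bar f\equiv1$.

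We return to the optimal control problem, with $F\subset\mathcal B$. Let $T$ be the convex hull of finitely many elements of $F-\bar f$. Say that $T$ is *$\kappa$-approximable* if, for all sufficiently small $\varepsilon>0$ and all $\eta>0$, there is a mapping $\theta:T\to F$, continuous in the norm $\|\cdot\|$, such that
$$\theta(g)-\bar f\in Q_\kappa,\qquad\|\theta(g)-\bar f-\varepsilon g\|<\eta\qquad(g\in T).$$
By the characterization (27) in [8], the family $F$ is quasiconvex in the sense of that paper when every $T$ is $\kappa$-approximable for every constant $\kappa\equiv\alpha>0$.

THEOREM 5. (a) *Let $F\subset\mathcal B$. If every $T$ is $\kappa$-approximable for some $\kappa$ with $\kappa(0+)=0$, which may depend on $T$, then the maximum principle holds.*

(b) *There is a problem with $n=1$ and polynomial $P$, in which $F\subset\mathcal B$ is quasiconvex in the sense of* [8] *and the maximum principle fails at a globally optimal pair.*

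*Proof.* (a) Suppose that the principle fails, and apply Lemma 1.3. Let $T$ be the convex hull of $g_1,\dots,g_q$, and put $g_z=\sum\mu_j(z)g_j$. Let $x_z^0$ and $x_z$ be the trajectories of $\bar f+\varepsilon g_z$ and of $\theta(g_z)$ which start at $\bar x(0)+\varepsilon\xi(z)$.

The difference $y=x_z^0-\bar x$ has $\|y\|_W=O(\varepsilon)$ by Gronwall's lemma, and it satisfies
$$y=S\big(\varepsilon\xi(z),\,\varepsilon g_z[\bar x+y]+\Delta(y)\big).$$
By (7), (9) and Lemma 1.1, $\|y-\varepsilon y_z\|_\infty=o(\varepsilon)$ uniformly in $z$.

Let $m_1$ be a common majorant of the elements of $T$. The function
$$\kappa_1(r)=\kappa(r)+\sup_{\operatorname{mes}E\leqslant r}\int_Em_1\,dt$$
is concave, since its second term is a primitive of the decreasing rearrangement of $m_1$. Also $\kappa_1(0+)=0$ and $\theta(g_z)-\bar f-\varepsilon g_z\in Q_{\kappa_1}$. By Theorem 4(a) we can choose $\eta$ so small that $\|x_z-x_z^0\|_\infty\leqslant\varepsilon^2$ for all $z$.

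The same theorem, applied with reference field $\theta(g_z)$ and with $2\kappa$, shows that $x_z$ depends continuously on $z$ in the uniform norm. By (A) and Brouwer's theorem, the mapping $z\mapsto-\tau e_0-d(x_z-\bar x,z)$ has a fixed point in $\Sigma$ when $\varepsilon$ is small. By (B), this contradicts optimality.

(b) Let $F$ consist of the constant field $2$ and of all $f\in\mathcal B$ such that $f(t,t)=1$ a.e. We minimize $(x(1)-\frac54)^2$ subject to $x(0)=0$. The only admissible trajectories are $t$ and $2t$. So the pair $\bar x(t)=t$, $\bar f\equiv1$ is globally optimal.

Relations (5) give $\psi\equiv-\lambda_0/2=-\lambda_1$. Since $\Lambda\neq0$ and $\lambda_0\leqslant0$, we have $\psi>0$. Hence (6) fails for the field $2$.

It remains to check quasiconvexity. For $g\in T$, the function $g(t,t)$ is a.e. equal to a constant $c(g)\in[0,1]$, which is affine in $g$. For $0<r\leqslant1$ put
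$$\theta(g)=1+\varepsilon\Big(g-c(g)\,\varphi\Big(\frac{\sigma-t}{r}\Big)\Big).$$
This is an affine, hence continuous, mapping of $T$ into $F$, and $\|\theta(g)-\bar f-\varepsilon g\|\leqslant4\varepsilon r$. If $m_1$ is a common majorant of the elements of $T$, then for every $\sigma$
$$\int_0^1\big(|\theta(g)-\bar f|+|\theta(g)_\sigma|\big)\,dt\leqslant\varepsilon\Big(\|m_1\|_1+4+\int_{-\infty}^\infty|\varphi'|\,dy\Big).$$
The right side does not depend on $r$. Given $\alpha$, it is at most $\alpha$ for all small $\varepsilon$. Given $\eta$, we then choose $r$ with $4\varepsilon r<\eta$. Q.E.D.

**Remark 3.1.** The examples of Theorem 4(b), with $\kappa\equiv\alpha\leqslant1$, and of Theorem 5(b) work without change on the bounded domain $\Omega=(-1,3)$. They therefore lie within the setting of [8].

**Remark 3.2.** The requirement $\kappa(0+)=0$ in Theorem 5(a) is met whenever the fields $\theta(g)$ have a common integrable majorant. This is so for the variations obtained by switching in [8, Lemma 2.4].
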